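\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{example}{Example}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\res}{res}

\begin{document}

\begin{frontmatter}

\title{A smooth convex gap function computable in polynomial time for monotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gap functions turn the lower level of a simple bilevel variational problem into a constraint, but for general operators the classical ones are either non-convex or defined through a global optimization problem. We prove that convexity and computability can be achieved together. Every monotone variational inequality on a compact convex subset of $\R^n$ has a convex gap function with Lipschitz gradient, whose minimizers over $\R^n$ are exactly the solutions and whose values and gradients can be computed with accuracy $\eta$ in time polynomial in $n$ and $\log(1/\eta)$. Only evaluations of the operator and projections onto the set are used. The function depends on a random seed that is drawn once, and its properties hold at all points simultaneously with probability at least $1-2^{-n}$. As a consequence, the bilevel problem has a convex inexact version that admits exact penalization and can be solved to any accuracy in polynomial time.
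\end{abstract}

\begin{keyword}
Variational inequalities \sep Gap functions \sep Bilevel problem \sep Exact penalization \sep Polynomial time
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec1}

The selection of an equilibrium according to some additional criterion is a basic form of hierarchical decision making. It is modelled by the simple bilevel variational problem
\begin{align}
\min \{f(x) \mid x\in C, \ \langle G(x),y-x\rangle \ge 0 \ \ \forall y\in C\},\tag{OPVI} \label{OPVI}
\end{align}
with a convex objective $f$ and a monotone operator $G$ on a compact convex set $C\subset\R^n$. If $G$ is the gradient of a known convex function $g$, the solution set $S$ of the lower level is described by the single constraint $g-\min_C g\le0$, which is convex and can be evaluated. The methods of simple bilevel optimization rely on such a description (see, e.g., \cite{So07,BeSa14,ZCXZ24}). In this paper we ask whether every monotone operator admits one.

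Functions that vanish exactly on $S$ are known as gap functions, and they come in two families \cite{Au76,FP03}. The Stampacchia gap function $\psi^S$ and its regularizations \cite{Fu92} need one evaluation of $G$, but in general they are not convex. The Minty gap function $\psi^M$ and the related convex representations of monotone operators \cite{Fi88,Gh08,BoDu16} are always convex, but they are built from the supremum of a non-concave function over the graph of $G$. The distance from $S$ is convex as well, but it is not even continuous with respect to $G$. Tractable convex reformulations are available for structured operators, such as affine \cite{BLS22} or conic representable ones \cite{JuNe21}.

This dilemma is the main obstacle in the work of Bigi and Tomassini \cite{BiTo25}, which is our starting point. They relax the lower level to $\psi^M\le\varepsilon$ and combine exact penalization with cutting planes. Their first algorithm solves the relaxed problem, provided that $\psi^M$ can be evaluated. The other two avoid this requirement, and find a point with Stampacchia gap of order $\sqrt\varepsilon$ that is optimal over an outer approximation generated by the run itself.

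Other approaches also produce points rather than a description of the lower level. The ellipsoid method finds one approximate solution of a monotone variational inequality in polynomial time \cite{Lu85,NOR10}, and this has recently been extended beyond monotonicity \cite{AFSZ25,SFJ26}. Tikhonov-like methods \cite{KaYo21,SaYo25,CMS25,BCH26} find a nearly feasible point for \eqref{OPVI} whose value is not much above the optimal one. The result closest in spirit to ours is the transfer theorem of Kerger, Molinaro, Jiang and Basu \cite{KMJB24}, which modifies the answers of an inexact oracle so that they agree with some convex function. That function depends on the sequence of queries, and the bound on its error grows with their number.

We show that the answer to the above question is positive. Given any bounded monotone operator, we construct one convex function $\Phi:\R^n\to[0,+\infty)$ with $3$-Lipschitz gradient such that $\{\Phi=0\}=S$, and such that $\Phi$ and $\nabla\Phi$ can be computed with accuracy $\eta$ in time polynomial in $n$ and $\log(1/\eta)$ (Theorem \ref{main}). If $G$ is Lipschitz and the data are normalized, then
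\begin{align*}
\tfrac1{300}\|x-P_C(x-G(x))\|^2\le\Phi(x)\le\tfrac12\dist(x,S)^2\qquad\forall x\in C,
\end{align*}
where $P_C$ is the projection onto $C$. These are the analogues of the bounds $\frac12\|\nabla g\|^2\le g-\min g\le\frac12\dist(\cdot,\arg\min g)^2$ for a convex function $g$ with $1$-Lipschitz gradient. Thus, monotone variational inequalities reduce in polynomial time to smooth unconstrained convex minimization, and the reduction preserves the whole solution set. To the best of our knowledge, no such reduction was known. The construction is randomized: a seed is drawn once, and afterwards all computations are deterministic and independent of one another. This is the model of local reconstruction of \cite{SaSe10}.

The proof has three steps. First, we combine the distances from many sublevel sets of $\psi^M$ with slowly varying weights. This gives a convex function that can be evaluated with a small relative error, without evaluating any of the distances. The underlying estimate for proximal points is a version of the Br{\o}ndsted--Rockafellar property of enlargements \cite{BuSv99}. Next, we replace this function by a soft maximum of its affine minorants, which is self-concordant by a result of Bubeck and Eldan \cite{BuEl15} and can be estimated through volumes. Finally, we glue rough Taylor polynomials of the soft maximum into a function that is exactly convex and exactly computable. The last step borrows Whitney's gluing \cite{Wh34}, partitions of unity obtained from random partitions \cite{LeNa05}, and random rounding as a device to make estimates reproducible \cite{SaZh99,ILPS22}.

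Section \ref{sec21} fixes the framework and recalls the tools, while Section \ref{sec22} carries out the first step. Section \ref{sec3} studies the soft maximum. In Section \ref{sec4} we devise the gluing algorithms and obtain a convex set of approximate solutions with an exact separation oracle. Section \ref{sec5} builds the gap function from these sets and applies it to \eqref{OPVI}.

\section{The lower level and its approximations}\label{sec2}

We write $\B$ for the closed Euclidean unit ball of the space at hand, and we always assume that
\begin{itemize}
\item[-] \textbf{(A1)} $C\subseteq\B\subset\R^n$ is nonempty, convex and compact,
\item[-] \textbf{(A2)} $f:\R^n\to\R$ is convex, and $1$-Lipschitz on $2\B$,
\item[-] \textbf{(A3)} $G:C\to\R^n$ is monotone and $\|G\|\le1$ on $C$.
\end{itemize}
The numerical bounds are normalizations that can be achieved by rescaling. No continuity of $G$ is required, except when we explicitly assume that
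\begin{itemize}
\item[-] \textbf{(A4)} $G$ is $1$-Lipschitz.
\end{itemize}

\subsection{Framework and tools}\label{sec21}

The two classical gap functions and the natural residual are
\begin{gather*}
\psi^S(x):=\sup_{y\in C}\langle G(x),x-y\rangle,\qquad \psi^M(x):=\sup_{y\in C}\langle G(y),x-y\rangle,\\
\res(x):=\|x-P_C(x-G(x))\|.
\end{gather*}
The function $\psi^M$ is convex and $1$-Lipschitz on $\R^n$. On $C$ we have $0\le\psi^M\le\psi^S\le2$ and $\res\le1$. We set
\begin{align*}
M(\gamma):=\{x\in C\mid\psi^M(x)\le\gamma\},\qquad S:=M(0).
\end{align*}
If $G$ is continuous, $S$ is the feasible region of \eqref{OPVI} \cite[Theorem 2.3.5]{FP03}. In general, we read \eqref{OPVI} as the minimization of $f$ over $S$. The next estimates are standard (compare \cite[Section 4]{BiTo25}).

\begin{proposition}\label{resid}
Assume \textbf{(A4)}. Then $\res$ is $3$-Lipschitz on $C$, and the inequalities $\psi^S\le3\res$ and $\res^2\le4\psi^M$ hold on $C$.
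\end{proposition}
\begin{proof}
The first claim holds since $P_C$ is nonexpansive. The point $y=P_C(x-G(x))$ satisfies $\langle G(x),y-z\rangle\le\langle x-y,y-z\rangle\le2\res(x)$ for all $z\in C$. Adding $\langle G(x),x-y\rangle\le\res(x)$ gives the second claim. The choice $z=x$ gives $\langle G(x),x-y\rangle\ge\res(x)^2$, so that $w=(x+y)/2$ satisfies $\langle G(w),x-w\rangle\ge\frac12\res(x)^2-\frac14\res(x)^2$. \qed
\end{proof}

Time is measured in the real number model. Each arithmetic operation, comparison, rounding or elementary function takes one unit, and so does each evaluation of $G$, of $P_C$, or of $f$ and one of its subgradients. A \emph{seed} is a sequence of independent uniform random numbers in $[0,1]$. Our algorithms read only an initial segment of the seed, use no other randomness, and keep no memory between calls. The notation $O(\cdot)$ hides absolute constants.

A \emph{cut} for a set $K$ at a point $x$ is a vector $g$ such that $\langle g,z\rangle<\langle g,x\rangle$ for all $z\in K$. A \emph{separation oracle} for $K$ either confirms that $x\in K$ or returns a cut at $x$. We rely on four known results.

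\begin{itemize}
\item[\textbf{(T1)}] \emph{Ellipsoid method} \cite[Chapters 3 and 4]{GLS88}. For $g\ne0$, the set $\{z\in\B\mid\langle g,z\rangle\le\|g\|/(2d)\}\subset\R^d$ lies in an explicit ellipsoid of volume at most $e^{-c/d}\vol\B$, where $c>0$ is absolute. Moreover, let a closed convex set $K\subseteq2\B$ have a separation oracle and contain some ball of known radius $\gamma$. Then the projection of a point of $2\B$ onto $K$ can be computed with accuracy $\eta$ through a number of calls and operations that is polynomial in $d$ and $\log(1/(\gamma\eta))$.

\item[\textbf{(T2)}] \emph{Accuracy certificates} \cite[Section 4]{NOR10}. Let $F:\B\to\R^n$ be any map with $\|F\|\le\Lambda$, and let $\tau>0$. One can compute points $u_i\in\B$ and weights $t_i\ge0$ with $\sum_it_i=1$ such that $\sum_it_i\langle F(u_i),u_i-z\rangle\le\tau$ for all $z\in\B$. The number of operations and evaluations of $F$ is polynomial in $n$ and $\log(2+\Lambda/\tau)$.

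\item[\textbf{(T3)}] \emph{Ball walk} \cite{KLS97,LoVe07}. Let $P$ be a convex body with $\B\subseteq P\subseteq D\B\subset\R^d$. At each step, the lazy ball walk stays put with probability $1/2$. Otherwise, it draws a uniform point in the ball of radius $\varrho$ around its position and moves there if that point is in $P$. Suppose the starting law has density at most $2$ with respect to the uniform law on $P$. For suitable $1/\varrho$ and number of steps, both polynomial in $d$, $D$ and $1/\xi$, the final law is within total variation $\xi$ of the uniform one.

\item[\textbf{(T4)}] \emph{Self-concordance} \cite[Section 4]{BuEl15}, \cite[Section 2.1]{NeNe94}. Let $V$ be the function $\zeta\mapsto\log\int_Qe^{\langle\zeta,z\rangle}dz$ for a convex body $Q$, or its restriction to an affine subspace. Set $H_x:=\nabla^2V(x)$ and $\|h\|_x:=\langle H_xh,h\rangle^{1/2}$. Then $|D^3V(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x$, and
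\begin{align}\label{sc}
(1-\|h\|_x)^2H_x\preceq H_{x+h}\preceq(1-\|h\|_x)^{-2}H_x\qquad\text{if }\|h\|_x<1.
\end{align}
\end{itemize}

\subsection{Approximating the lower level at many scales}\label{sec22}

We cannot test whether a point belongs to $M(\gamma)$. Nonetheless, an approximate proximal point provides both an element of this set and an inequality that is valid on a smaller sublevel set.

\begin{proposition}\label{prox}
Given $x\in3\B$, $\lambda\ge1$ and $\tau\in(0,1)$, a point $y\in C$ such that
\begin{align*}
\psi^M(y)\le9/\lambda\qquad\text{and}\qquad\langle x-y,z-y\rangle\le\tau+\lambda\psi^M(z)\quad\forall z\in C
\end{align*}
can be computed in time polynomial in $n$ and $\log(2\lambda/\tau)$.
\end{proposition}
\begin{proof}
The map $F_0(y):=\lambda G(y)+y-x$ has norm at most $\lambda+4$ on $C$. Let $e(u)$ be the unit vector along $u-P_Cu$, with $e(u)=0$ on $C$, and set $F(u):=F_0(P_Cu)+(\lambda+4)e(u)$. Any $z\in C$ satisfies $\langle e(u),u-z\rangle\ge\|u-P_Cu\|$, hence
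\begin{align*}
\langle F(u),u-z\rangle\ge\langle F_0(P_Cu),P_Cu-z\rangle.
\end{align*}
Apply (T2) to $F$, and set $y_i:=P_Cu_i$ and $y:=\sum_it_iy_i$. Since $u\mapsto\langle u-x,u-z\rangle$ is convex, we get
\begin{align*}
\lambda\sum_it_i\langle G(y_i),y_i-z\rangle+\langle x-y,z-y\rangle\le\tau\qquad\forall z\in C.
\end{align*}
The sum is at least $-\psi^M(z)$ by the definition of $\psi^M$, which gives the second inequality. It is also at least $\langle G(z),y-z\rangle$ by monotonicity. As $|\langle x-y,z-y\rangle|\le8$, the first inequality follows. \qed
\end{proof}

In particular, the nested compact sets $M(\gamma)$ with $\gamma>0$ are nonempty, and so is $S$.

From now until the end of Section \ref{sec4}, we fix $\varepsilon\in(0,1/2]$ and set
\begin{align*}
R:=(100n/\varepsilon)^2,\qquad\Delta:=2+(n+1)\log(128R^2).
\end{align*}
Notice that $\max\{48,n,\log R\}\le\Delta\le57n^2/\varepsilon$, so that $12\Delta\le\varepsilon R$. We call a quantity \emph{polynomial} if it is bounded by an absolute polynomial in $\Delta$, hence by one in $n$ and $\log(1/\varepsilon)$. A further parameter $\alpha\in(0,1/6]$, with $1/\alpha$ polynomial, will be fixed in Proposition \ref{estimate}. Consider the weights and levels
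\begin{align*}
w_j:=(1-\alpha)^jR,\qquad\gamma_j:=\theta^j\varepsilon,\qquad\text{where }\theta:=\frac{\alpha}{10R^2}.
\end{align*}
Let $m$ be the first index with $w_m\le1/4$, and set $\gamma:=\gamma_m$. Both $m$ and $\log(1/\gamma)$ are polynomial, and $\gamma\le1/R$. The function
\begin{align*}
U(x):=\max\Big\{1,\ \max_{0\le j\le m}w_j\dist\big(x,M(\gamma_j)\big)\Big\}
\end{align*}
is convex and $R$-Lipschitz on $\R^n$, and $U\le4R$ on $3\B$. Since $U\ge R\dist(\cdot,M(\varepsilon))$, we have
\begin{align}\label{levels}
M(\gamma)+\gamma\B\subseteq\{U=1\}\subseteq\{U\le12\Delta\}\subseteq M(\varepsilon)+\varepsilon\B\subseteq2\B.
\end{align}
The levels decrease quickly while the weights decrease slowly. Therefore, mistaking one sublevel set for the next one changes $U$ only slightly.

\begin{proposition}\label{tangent}
Given $x\in3\B$, an affine function $\ell_x$ such that
\begin{align*}
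\ell_x\le U\ \text{ on }\R^n\qquad\text{and}\qquad\ell_x(x)\ge(1-2\alpha)U(x)
\end{align*}
can be computed in polynomial time.
\end{proposition}
\begin{proof}
For $j=0,\dots,m$, let $y_j$ be given by Proposition \ref{prox} with $\lambda=9/\gamma_j$ and $\tau=\theta$, and set $d_j:=\|x-y_j\|\le4$. Since $y_j\in M(\gamma_j)$, we have $U(x)\le\max\{1,\max_jw_jd_j\}$. If $w_jd_j\le1$ for all $j$, take $\ell_x\equiv1$. Otherwise, let $j$ maximize $w_jd_j$. Then $j<m$ and $d_j>1/R$, and we take
\begin{align*}
\ell_x(z):=\frac{w_{j+1}}{d_j}\big(\langle x-y_j,z-y_j\rangle-10\theta\big).
\end{align*}
This function is $w_{j+1}$-Lipschitz, and it is nonpositive on $M(\gamma_{j+1})$ by Proposition \ref{prox}. Hence, $\ell_x\le w_{j+1}\dist(\cdot,M(\gamma_{j+1}))\le U$. Finally,
\begin{align*}
\ell_x(x)=(1-\alpha)w_jd_j\big(1-10\theta/d_j^2\big)\ge(1-\alpha)^2U(x),
\end{align*}
which gives the claim. \qed
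\end{proof}

\section{Smoothing through affine minorants}\label{sec3}

The error in Proposition \ref{tangent} is tied to the definition of $U$, and the computable function $x\mapsto\ell_x(x)$ need not be convex. In order to absorb the error, we first give $U$ some curvature, and we make this curvature vary slowly.

We identify the affine function $\ell(z)=\langle a,z\rangle+b$ with $(a,b)\in\R^{n+1}$. Let $\nu$ be the uniform probability on $8R\B\subset\R^{n+1}$, and define
\begin{align*}
Q:=\{\ell\in8R\B\mid\ell\le U\text{ on }3\B\},\qquad V(x):=\log\int_Qe^{\ell(x)}d\nu(\ell).
\end{align*}
The set $Q$ is compact and convex, and it contains $\frac14\B$ since $U\ge1$. Thus, (T4) applies to $V$, and we use its notation $H_x$ and $\|\cdot\|_x$. The matrix $H_x$ is the covariance of the slope $a$ under the probability $\mu_x$ on $Q$ with density $e^{\ell(x)-V(x)}$ with respect to $\nu$. We will work on the compact convex set
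\begin{align*}
\Omega:=\{x\in\R^n\mid U(x)\le4\Delta\}.
\end{align*}

\begin{proposition}\label{softmax}
The following properties hold:
\begin{enumerate}
\item[(i)] $U-\Delta\le V\le U$ on $3\B$, and $V\ge-\Delta$ on $\R^n$;
\item[(ii)] $e^{-3\Delta}I\preceq H_x\preceq e^{\Delta}I$ for all $x\in3\B$;
\item[(iii)] if $x\in\Omega$ and $\|h\|_x\le1/2$, then $U(x+h)\le11\Delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The bound $V\le U$ follows from the definition of $Q$. Given $x\in3\B$, let $\ell^*$ be an affine minorant of $U$ that is exact at $x$. It has $\|a\|\le R$ and $|b|\le7R$, so that $\ell^*\in Q$. With $t=1/(4R)$, the ball $(1-t)\ell^*+\frac t4\B$ lies in $Q$ and has $\nu$-measure $(128R^2)^{-n-1}=e^{2-\Delta}$. Its elements satisfy $\ell(x)\ge(1-t)U(x)-t\ge U(x)-2$, whence $V(x)\ge U(x)-\Delta$. For any $x\in\R^n$, Jensen's inequality on $\frac14\B$ gives $V(x)\ge\log\nu(\frac14\B)\ge-\Delta$.

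(ii) The upper bound follows from $\|a\|^2\le64R^2\le e^\Delta$. The one-dimensional marginals of $\nu$ have density at most $(n+1)/(16R)\le1/2$, and $\mu_x\le e^\Delta\nu$ by (i). Hence, every slab of half-width $e^{-\Delta}/2$ has $\mu_x$-measure at most $1/2$. The variance along any unit vector is therefore at least $e^{-2\Delta}/8\ge e^{-3\Delta}$.

(iii) By \eqref{sc}, we have $V(x+h)+V(x-h)-2V(x)\le4\|h\|_x^2\le1$. Then (i) gives $V(x+h)\le10\Delta$, so that $V\le10\Delta$ on the segment $[x,x+h]$. On the sphere of radius $3$ we have $V\ge2R-\Delta>10\Delta$. Thus, the segment lies in $3\B$, and (i) gives the claim. \qed
\end{proof}

The values of $V$ can be reduced to volumes. Since $U$ is known only approximately, we need a weaker kind of separation.

\begin{definition}
Let $P$ be a convex body containing the origin and $\sigma\in(0,1/2]$. A \emph{$\sigma$-oracle} for $P$, given $z$, either confirms that $(1-\sigma)z\in P$ or returns a cut for $P$ at $z$.
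\end{definition}

\begin{proposition}\label{oracleQ}
The set $Q$ has a $3\alpha$-oracle that runs in polynomial time.
\end{proposition}
\begin{proof}
Let $\ell$ be given. If $\|\ell\|>8R$, then $\ell$ itself is a cut. Otherwise, starting from $3\B$, we run the ellipsoid method on the set
\begin{align*}
Z:=\{z\in3\B\mid(1-2\alpha)\ell(z)>U(z)\}.
\end{align*}
Let $z$ be the current center. If $z\notin3\B$, then $z$ is a cut for $Z$. If $z\in3\B$, we compute $\ell_z$ and distinguish two cases. If $(1-2\alpha)\ell(z)>\ell_z(z)$, then $\ell(z)>U(z)$, and we return the cut $(z,1)$ for $Q$ at $\ell$. If not, the affine function $(1-2\alpha)\ell-\ell_z$ is nonpositive at $z$ and positive on $Z$. Therefore, it shows that $Z$ is empty if it is constant, and it provides a cut for $Z$ at $z$ otherwise.

If no cut for $Q$ is found, after polynomially many steps we know that $Z$ contains no ball of radius $\alpha/(18R)$. In this case $(1-3\alpha)\ell\in Q$. Indeed, suppose $(1-3\alpha)\ell(z_0)>U(z_0)\ge1$ for some $z_0\in3\B$. Then the $9R$-Lipschitz function $(1-2\alpha)\ell-U$ exceeds $\alpha$ at $z_0$. Hence, $Z$ contains $3\B\cap(z_0+\frac{\alpha}{9R}\B)$, which contains such a ball. \qed
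\end{proof}

The next result shows that the multiphase volume algorithm of \cite{DFK91,KLS97} tolerates these oracles.

\begin{proposition}\label{volume}
Let $P$ be a convex body with $\frac14\B\subseteq P\subseteq D\B\subset\R^d$, and let $\delta\in(0,1)$. Suppose that $P$ has a $\sigma$-oracle with $\sigma\le(\delta/(2d))^{c}$, where $c$ is a large absolute constant. Then a randomized algorithm estimates $\log\vol P$ with error at most $\delta$, with probability at least $4/5$. The number of calls and operations is polynomial in $d$, $1/\delta$ and $\log(4D)$.
\end{proposition}
\begin{proof}
Set $P':=(1-\sigma)^{-1}P\supseteq P$. Starting from $D\B$, we maintain an ellipsoid $E\supseteq P$. In affine coordinates in which $E=\B$, we query the $2d$ points $\pm e_i/(2d)$. If a cut is returned, we shrink $E$ by (T1), which can happen at most $O(d^2\log(4D))$ times. Eventually, all the $2d$ points are confirmed to be in $P'$. After scaling the coordinates by $2d^{3/2}$, we have
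\begin{align*}
\B\subseteq P'\subseteq P+s\B\subseteq6d^{3/2}\B\qquad\text{with }s:=8\sigma d^{3/2},
\end{align*}
because $P'$ is a dilation of $P$ about one of its points and $P\subseteq2d^{3/2}\B$.

Suppose for a moment that membership in $P'$ can be tested. The bodies $P_i:=P'\cap2^{i/d}\B$ go from $\B$ to $P'$ in $O(d\log(2d))$ steps, and $\vol P_i\le2\vol P_{i-1}$. By (T3), nearly uniform points of $P_i$ are obtained by running the ball walk in $P_1,\dots,P_i$ in turn, starting from a uniform point of $\B$. The fraction of such points with norm at most $2^{(i-1)/d}$ estimates $\vol P_{i-1}/\vol P_i$. This gives $\log\vol P'$ with error at most $\delta/2$, with probability at least $9/10$. At most $N$ membership tests are used, each at a uniform point of some ball of radius $\varrho$, where $N$ and $1/\varrho$ are polynomial in $d$ and $1/\delta$.

Now replace each test by the oracle, reading a cut as a negative answer. The answer is correct unless the point lies in $P'\setminus P$. For each $t>0$, the part of the boundary of $P+t\B$ inside a ball has area at most that of the bounding sphere, by convexity. Integrating over $t\in(0,s]$ shows that $P'\setminus P$ fills at most a fraction $ds/\varrho$ of any ball of radius $\varrho$. Hence, the two runs differ with probability at most $Nds/\varrho$. For large $c$, this number is at most $1/10$, and $\log(\vol P'/\vol P)=-d\log(1-\sigma)\le\delta/2$. \qed
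\end{proof}

\begin{proposition}\label{estimate}
Let $\delta\in(0,1)$ be such that $1/\delta$ is polynomial. Then $\alpha$ can be chosen with $1/\alpha$ polynomial so that the following holds. The seed determines a function $\tilde V$, computable in polynomial time, that satisfies
\begin{align}\label{tilde}
|\tilde V(x)-V(x)|\le\delta\qquad\text{for all $x$ such that }U(x)\le11\Delta
\end{align}
with probability at least $1-e^{-\Delta}$.
\end{proposition}
\begin{proof}
Fix $x$ with $U(x)\le12\Delta$ and set $p:=\lceil1200\Delta^2/\delta\rceil$. Every real $t$ satisfies
\begin{align}\label{exp}
e^t(1-t^2/p)\le\big((1+t/p)^+\big)^p\le e^t.
\end{align}
Indeed, the left inequality is trivial for $|t|\ge p$, while otherwise it follows from $e^{-t}(1+t/p)^p\ge(1-t^2/p^2)^p$. On $Q$ we have $\ell(x)\le12\Delta$, and the density of $\mu_x$ is at most $e^{\ell(x)+\Delta}$. Since $t^2e^{t+\Delta}\le1$ for $t\le-12\Delta$, we get $\int\ell(x)^2d\mu_x\le144\Delta^2+1\le\delta p/8$. Thus, by \eqref{exp}, the number $\log\int_Q((1+\ell(x)/p)^+)^pd\nu$ is within $\delta/4$ of $V(x)$.

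Up to a known factor, this integral is the volume of the convex body
\begin{align*}
P_x:=\{(\ell,u)\in Q\times\R^p\mid\|u\|_\infty\le1+\ell(x)/p\},
\end{align*}
which lies between $\frac14\B$ and $(8R+2\sqrt p)\B$. A $3\alpha$-oracle for $P_x$ is obtained by checking its $2p$ explicit linear inequalities, which are preserved by shrinking towards the origin, and then calling Proposition \ref{oracleQ}. The dimension $n+1+p$ is polynomial and does not depend on $\alpha$. Hence, we can fix $\alpha$, with $1/\alpha$ polynomial, so that Proposition \ref{volume} applies with accuracy $\delta/4$. This estimates $V(x)$ within $\delta/2$ with probability at least $4/5$.

The grid $\frac{\delta}{16Rn}\mathbb Z^n$ has $e^{N}$ points in $2\B$ for some polynomial $N$. The median of $O(N+\Delta)$ independent runs fails with probability at most $e^{-N-\Delta}$. We use the same entries of the seed at every grid point. By the union bound, with probability at least $1-e^{-\Delta}$ the median is accurate at all the grid points in $\{U\le12\Delta\}$. Let $\tilde V(x)$ be the median at the grid point obtained by rounding the coordinates of $x$. Since $U$ and $V$ are $8R$-Lipschitz, rounding changes them by at most $\delta/4$, and \eqref{tilde} follows. \qed
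\end{proof}

\section{Algorithms}\label{sec4}

In this section we turn $\tilde V$ into a convex function. We cover $\Omega$ with boxes that are small in the local norm, build a quadratic model of $V$ on each box, and glue the models together. There are exponentially many boxes, and their shapes depend on the unknown Hessian. The difficulty is to let each point find all the boxes that contain it. We achieve this by computing the shapes with randomly rounded data, so that close points are likely to get exactly the same result.

We use the parameters
\begin{gather*}
T:=\lceil5\Delta\rceil,\qquad\beta:=\frac1{16n},\qquad\kappa:=\frac{\beta}{16Tn^2},\\
J:=\lceil c_2\Delta^2\rceil,\qquad r:=\frac{\kappa}{c_1J^3n^6},\qquad\delta:=r^9,
\end{gather*}
where $c_1$ is a large absolute constant and $c_2$ is large in terms of $c_1$. The constants in $O(\cdot)$ do not depend on them. None of these parameters involves $\alpha$, which we now fix by applying Proposition \ref{estimate} to this $\delta$. We also fix the entries of the seed that define $\tilde V$, and suppose that \eqref{tilde} holds. All the random choices below use other entries.

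Call a point $y$ \emph{admissible} if $\|y-x\|_x\le1/8$ for some $x\in\Omega$. In this case, \eqref{sc} shows that $\|h\|_y\le1/4$ implies $\|y+h-x\|_x\le1/2$. Hence, by Proposition \ref{softmax}(iii), the point $y+h$ lies in $2\B$ and \eqref{tilde} applies to it. Let $A$ be a matrix with $A^TH_yA\preceq I$. By (T4), the function $u\mapsto V(y+Au)$ has second and third derivatives of norm $O(1)$ on $\frac14\B$. Therefore, $\tilde V(y)$ and the forward differences of $\tilde V(y+Au)$ with step $r^3$ estimate its value and its first and second partial derivatives at $0$, with error
\begin{align}\label{fd}
O(r^3+\delta/r^6)=O(r^3)\le\kappa/4.
\end{align}
We refer to these numbers as the \emph{estimates} at $(A,y)$.

Algorithm \ref{alg1} uses independent \emph{shifts} $s^t_{ij}$, uniform in $[0,\beta)$, for $1\le t\le T$ and $1\le i\le j\le n$. The \emph{margin} of a run is the least distance between an estimate at line \ref{round} and a midpoint of two consecutive points of the corresponding grid.

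\begin{algorithm}[h]
\caption{}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{input:} an admissible point $y$, shifts $s^t_{ij}$.
\State $A=e^{-\Delta}I$
\For{$t=1,\dots,T$}
\State compute the estimates $\tilde X_{ij}$, $i\le j$, of the entries of $X=A^TH_yA$
\State $Y_{ij}=Y_{ji}=$ the rounding of $\tilde X_{ij}$ to the nearest point of $s^t_{ij}+\beta\mathbb Z$\label{round}
\State compute the Cholesky factorization $Y+I/8=W^TW$
\State $A=AW^{-1}$
\EndFor
\State \textbf{return} $A$ and the margin
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{frames}
Let $y$ and $y'$ be admissible.
\begin{enumerate}
\item[(i)] The run at $y$ returns a matrix $A$ such that $\frac12I\preceq A^TH_yA\preceq I$.
\item[(ii)] If $\|y'-y\|_y\le\kappa/8$ and the margin at $y$ is at least $\kappa$, then the runs at $y$ and $y'$ return the same matrix and their margins differ by less than $\kappa$.
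\item[(iii)] The margin at $y$ is at least $2\kappa$ with probability at least $3/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Initially $e^{-5\Delta}I\preceq X\preceq I$ by Proposition \ref{softmax}(ii). Suppose $\lambda I\preceq X\preceq I$ at some iteration. By \eqref{fd}, the entries of $Y-X$ are at most $\beta$ in absolute value, so that $\|Y-X\|\le1/16$ and $X\preceq Y+I/8\preceq X+I/4$. The Rayleigh quotients of the next matrix $X$ have the form $\langle Xv,v\rangle/\langle(Y+I/8)v,v\rangle$, hence they lie in $[\lambda',1]$ with $1/\lambda'=1+1/(4\lambda)$. After $T$ iterations we get $1/\lambda\le4/3+4^{-T}e^{5\Delta}\le2$.

(ii) Suppose both runs start an iteration with the same $A$. By \eqref{sc}, we have $\|A^T(H_{y'}-H_y)A\|\le3\kappa/8$. By \eqref{fd}, the corresponding estimates differ by at most $7\kappa/8$. Hence, they are rounded to the same points, and the claim follows by induction.

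(iii) Each estimate depends only on the shifts of the previous iterations. Thus, it falls within $2\kappa$ of a midpoint of its grid with probability $4\kappa/\beta=1/(4Tn^2)$. There are at most $Tn^2$ estimates. \qed
\end{proof}

A \emph{trial} consists of a set of shifts and an independent offset $s$, uniform in $[0,1)^n$. We draw $J$ independent trials.

\begin{definition}
A \emph{cell} of a trial is a pair $(A,y)$ such that $y$ is admissible, $y\in rA(s+\mathbb Z^n)$, and Algorithm \ref{alg1} at $y$ returns $A$ with margin at least $\kappa$. Its \emph{box} is the set $y+rA(-\frac12,\frac12)^n$.
\end{definition}

Each trial has finitely many cells, since admissible points lie in $2\B$ and line \ref{round} has finitely many possible outcomes. Fix a piecewise polynomial $C^2$ function $\varphi:\R\to[0,1]$ that vanishes for $|t|\ge\frac12$ and equals $1$ for $|t|\le\frac12-\frac1{16n}$, with $\varphi'=O(n)$ and $\varphi''=O(n^2)$. Given a cell $b=(A,y)$, write $u=A^{-1}(x-y)$. Let $\chi_b(x):=\prod_i\varphi(u_i/r)$, and let $q_b(x)$ be the second order Taylor polynomial in $u$ built from the estimates at $(A,y)$. Summing over all the cells of all the trials, we define
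\begin{align*}
\hat V:=\frac{\sum_b\chi_bq_b}{\sum_b\chi_b},
\end{align*}
which is $C^2$ on the open set where the denominator is positive.

\begin{proposition}\label{cover}
The following properties hold.
\begin{enumerate}
\item[(i)] For any $x\in\Omega$ and any trial, at most one cell has $x$ in its box, and this cell can be found in polynomial time.
\item[(ii)] With probability at least $1-e^{-\Delta}$, we have $\sum_b\chi_b\ge1$ on the whole of $\Omega$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $x$ be in the box of a cell $(A,y)$. By Proposition \ref{frames}(i), we have $\|x-y\|_y\le r\sqrt n/2\le\kappa/8$, so that the run at $x$ returns $A$ by Proposition \ref{frames}(ii). Moreover, $y=rA(s+z)$, where $z$ is obtained by rounding $A^{-1}x/r-s$ to integers. Hence, the run at $x$ determines the only candidate $(A,y)$. The candidate always satisfies $\|y-x\|_x\le\kappa/8$, so that $y$ is admissible. A second run, at $y$, decides whether it is a cell.

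(ii) Fix $x\in\Omega$ and a trial, and let $(A,y)$ be the candidate. Given the shifts, the vector $A^{-1}(x-y)/r$ is uniform in $[-\frac12,\frac12]^n$. Thus, all its coordinates are at most $\frac12-\frac1{8n}$ in absolute value with probability at least $3/4$. By Proposition \ref{frames}(iii), with probability at least $1/2$ this happens and the margin at $x$ is at least $2\kappa$. In this case, $b=(A,y)$ is a cell by Proposition \ref{frames}(ii). Since $\|A^{-1}\|^2\le2\|H_x\|\le e^{2\Delta}$, we also have $\chi_b=1$ on the ball of radius $re^{-\Delta}/(16n)$ around $x$.

The set $\Omega\subseteq2\B$ is covered by at most $(65ne^\Delta/r)^n$ such balls with centers in $\Omega$. Hence, the claim fails with probability at most $2^{-J}(65ne^\Delta/r)^n$. The logarithm of the second factor is $O(\Delta^2\log(c_1c_2))$, so that the product is at most $e^{-\Delta}$ when $c_2$ is large. \qed
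\end{proof}

On a box of side $r$ the quadratic model has an error of order $r^3$, while two derivatives of the weights cost only $r^{-2}$. This is why gluing preserves convexity.

\begin{proposition}\label{glue}
Suppose $\sum_b\chi_b\ge1$ on $\Omega$. Then $\hat V$ is convex on $\Omega$, and $|\hat V-V|\le1$ on $\Omega$. Moreover, $\hat V$ and $\nabla\hat V$ can be computed exactly in polynomial time at any point of $\Omega$.
\end{proposition}
\begin{proof}
Fix $x\in\Omega$. If $x$ is not in the box of $b$, then $\chi_b$ and its first two derivatives vanish at $x$. By Proposition \ref{cover}(i), at most $J$ cells remain and they can be listed, which proves the last claim.

Let $b=(A,y)$ be one of them, and measure all derivatives at $x$ with respect to $\|\cdot\|_x$. Proposition \ref{frames}(i) and \eqref{sc} give $\|A^{-1}h\|\le\sqrt2\|h\|_y\le2\|h\|_x$. Hence, $\|D^i\chi_b(x)\|=O((n^2/r)^i)$ for $i=0,1,2$. Since the denominator is at least $1$, the weight $\pi_b:=\chi_b/\sum_{b'}\chi_{b'}$ satisfies
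\begin{align*}
\|D^i\pi_b(x)\|=O\big((Jn^2/r)^i\big).
\end{align*}
As $\|A^{-1}(x-y)\|\le r\sqrt n/2$, Taylor's theorem and \eqref{fd} give
\begin{align*}
\|D^i(q_b-V)(x)\|=O\big((r\sqrt n)^{3-i}+nr^3\big)=O(n^2r^{3-i}).
\end{align*}
Now $\hat V-V=\sum_b\pi_b(q_b-V)$. Therefore, $|\hat V(x)-V(x)|=O(n^2r^3)$, and the Leibniz rule yields
\begin{align*}
\|D^2(\hat V-V)(x)\|=O(J^3n^6r)=O(1/c_1).
\end{align*}
For large $c_1$, we get $|\hat V(x)-V(x)|\le1$ and $\nabla^2\hat V(x)\succeq\frac12H_x$. The latter holds at every point of the convex set $\Omega$, so that $\hat V$ is convex there. \qed
\end{proof}

Our set of approximate solutions is $K:=\{x\in\Omega\mid\hat V(x)\le2\}$, and Algorithm \ref{alg2} is its separation oracle.

\begin{algorithm}[h]
\caption{}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{input:} $x\in\R^n$, the seed.
\State \textbf{if} $\|x\|>2$ \textbf{then return} the cut $x$
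\State compute $\ell_x$ by Proposition \ref{tangent}
\State \textbf{if} $\ell_x(x)>2\Delta$ \textbf{then return} the cut $\nabla\ell_x$
\For{each of the $J$ trials}
\State run Algorithm \ref{alg1} twice to find the cell whose box contains $x$, if any
\EndFor
\State compute $\hat V(x)$ and $\nabla\hat V(x)$ from these cells
\State \textbf{if} $\hat V(x)>2$ \textbf{then return} the cut $\nabla\hat V(x)$ \textbf{else} confirm that $x\in K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{body}
Assume \textbf{(A1)} and \textbf{(A3)}, and let $\varepsilon\in(0,1/2]$. With probability at least $1-2^{-n}\varepsilon$, the set $K$ is compact and convex, it satisfies
\begin{align*}
M(\gamma)+\gamma\B\subseteq K\subseteq M(\varepsilon)+\varepsilon\B,
\end{align*}
and Algorithm \ref{alg2} is a separation oracle for it. Both $\log(1/\gamma)$ and the running time are polynomial in $n$ and $\log(1/\varepsilon)$.
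\end{theorem}
\begin{proof}
The events in Propositions \ref{estimate} and \ref{cover}(ii) both hold, except with probability at most $2e^{-\Delta}\le2^{-n}\varepsilon$. Then $K$ is compact and convex by Proposition \ref{glue}. Together with Proposition \ref{softmax}(i), the same result gives $U-\Delta-1\le\hat V\le U+1$ on $\Omega$. Hence, $\{U=1\}\subseteq K\subseteq\{U\le2\Delta\}$, and the inclusions follow from \eqref{levels}.

The first two cuts of the algorithm are valid since $K\subseteq2\B$ and $\ell_x\le U\le2\Delta$ on $K$. If neither is returned, then $U(x)\le2\Delta/(1-2\alpha)\le4\Delta$, that is, $x\in\Omega$. Therefore, Proposition \ref{glue} applies, and the last line is correct by the convexity of $\hat V$ on $\Omega$. \qed
\end{proof}

\section{Convex reformulation and exact penalization}\label{sec5}

We now let the inexactness vary. For $k\ge1$, let $K_k$ be the set given by Theorem \ref{body} for $\varepsilon_k:=4^{-k-2}$, and set
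\begin{gather*}
\hat K_k:=K_1\cap\dots\cap K_k,\qquad d_k(x):=\dist(x,\hat K_k),\\
h_k(t):=\int_0^t\min\{(s-2^{-k})^+,2^{-k}\}\,ds.
\end{gather*}
The gap function is
\begin{align*}
\Phi(x):=\sum_{k=1}^{+\infty}h_k\big(d_k(x)\big).
\end{align*}
It depends only on $C$, $G$ and the seed. Since the oracles of Theorem \ref{body} are exact, each term can be computed with an accuracy far beyond its own $\varepsilon_k$.

\begin{theorem}\label{main}
Assume \textbf{(A1)} and \textbf{(A3)}. With probability at least $1-2^{-n}$ over the seed, all the following properties hold.
\begin{enumerate}
\item[(a)] $\Phi:\R^n\to[0,+\infty)$ is convex and differentiable, $\|\nabla\Phi\|\le1$, and $\nabla\Phi$ is $3$-Lipschitz.
\item[(b)] $\{x\in\R^n\mid\Phi(x)=0\}=S$, and every $x\in C$ satisfies
\begin{align*}
\tfrac1{50}\psi^M(x)^2\le\Phi(x)\le\tfrac12\dist(x,S)^2.
\end{align*}
If \textbf{(A4)} holds, then also $\Phi(x)\ge\frac1{300}\res(x)^2\ge\frac1{2700}\psi^S(x)^2$.
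\item[(c)] There is an absolute polynomial $\pi$ such that, for all $k\ge1$ and $x\in C$, the inequality $\psi^M(x)\le2^{-\pi(n,k)}$ implies $\Phi(x)\le2^{1-k}$.
\item[(d)] Given any $x\in2\B$ and $\eta\in(0,1/2)$, both $\Phi(x)$ and $\nabla\Phi(x)$ can be computed with error at most $\eta$ in time polynomial in $n$ and $\log(1/\eta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\sum_k\varepsilon_k<1$, Theorem \ref{body} holds for all $k$ simultaneously with probability at least $1-2^{-n}$. In this case,
\begin{align}\label{nested}
M(\hat\gamma_k)+\hat\gamma_k\B\subseteq\hat K_k\subseteq M(\varepsilon_k)+\varepsilon_k\B
\end{align}
holds with $\hat\gamma_k=2^{-\pi(n,k)}$ for a suitable polynomial $\pi$. In particular, $d_1\le d_2\le\dots\le\dist(\cdot,S)$.

(a) Each $h_k$ is convex, nondecreasing, $C^1$ and zero near the origin. Thus, $h_k\circ d_k$ is convex and differentiable, with gradient $\Theta_k(x-P_{\hat K_k}x)$, where $\Theta_k(v):=h_k'(\|v\|)v/\|v\|$ and $\Theta_k(0):=0$. As $\|\Theta_k\|\le2^{-k}$, the series of the gradients converges uniformly. Hence, $\Phi$ is convex and differentiable with $\|\nabla\Phi\|\le1$.

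Wherever it exists, the Jacobian of $\Theta_k$ is symmetric with eigenvalues $h_k''(\|v\|)$ and $h_k'(\|v\|)/\|v\|$. Moreover, $I-P_{\hat K_k}$ is nonexpansive. Therefore, the local Lipschitz modulus of the $k$-th gradient at $x$ is always at most $1$. It is zero if $d_k(x)<2^{-k}$, and it is at most $2^{-k}/d_k(x)$ if $d_k(x)>2^{1-k}$. Let $j$ be the first index with $d_j(x)\ge2^{-j}$; if there is none, all the moduli vanish. For $k\ge j+2$ we have $d_k(x)\ge2^{-j}>2^{1-k}$, so that the moduli add up to at most $2+\sum_{k\ge j+2}2^{j-k}<3$. Thus, all the partial sums of the gradients are $3$-Lipschitz, and so is their limit.

(b) Since $\sum_kh_k'(t)=\min\{t,1\}$ for $t\ge0$, we get $\Phi\le\frac12\dist(\cdot,S)^2$ on $\R^n$. The lower bounds rely on the implication
\begin{align}\label{lower}
d_k(x)\ge3\cdot2^{-k}\implies\Phi(x)\ge h_k(3\cdot2^{-k})=\tfrac32\,4^{-k}.
\end{align}
Let $x\in C$ with $t:=\psi^M(x)>0$, and choose $k\ge1$ with $t/8<2^{-k}\le t/4$. By \eqref{nested}, we have $\psi^M\le2\varepsilon_k\le2^{-k}$ on $\hat K_k$. Hence, $d_k(x)\ge t-2^{-k}\ge3\cdot2^{-k}$, and \eqref{lower} gives $\Phi(x)\ge t^2/50$. If $x\notin C$, then $d_k(x)\ge\dist(x,C)-\varepsilon_k$, so that \eqref{lower} applies for large $k$. Thus, $\Phi$ vanishes exactly on $S$.

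Assume \textbf{(A4)}. Let $x\in C$ with $t:=\res(x)>0$, and choose $k$ with $t/20<2^{-k}\le t/10$. Proposition \ref{resid} and \eqref{nested} give
\begin{align*}
t\le2\sqrt{\varepsilon_k}+3\big(d_k(x)+\varepsilon_k\big)\le2^{-k}+3d_k(x).
\end{align*}
Hence, \eqref{lower} applies and gives $\Phi(x)\ge t^2/300$. The bound with $\psi^S$ follows from Proposition \ref{resid}.

(c) If $x\in M(\hat\gamma_k)$, the first $k$ terms vanish by \eqref{nested}. The others add up to at most $\sum_{j>k}2^{-j}\dist(x,S)\le2^{1-k}$.

(d) On $2\B$, dropping the terms after the $k$-th changes $\Phi$ and $\nabla\Phi$ by at most $3\cdot2^{-k}$. Choose $k=\lceil\log_2(6/\eta)\rceil$. For $j\le k$, the set $\hat K_j$ has a separation oracle made of $j$ calls to Algorithm \ref{alg2}. It lies in $2\B$ and contains a ball of radius $\hat\gamma_j$. Hence, (T1) provides $P_{\hat K_j}x$ with accuracy $\eta/(2k)$ within the stated time. Since $h_j$ and $\Theta_j$ are $1$-Lipschitz, the total error is at most $\eta$. \qed
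\end{proof}

Properties (b) and (c) say that the numbers of leading zero digits of $\Phi$ and $\psi^M$ are polynomially related. The exponent $2$ of the residual cannot be lowered for any gap function on $\R^n$ with Lipschitz gradient, as $G(x)=x$ on $C=\B$ shows. Moreover, any error bound $\dist(\cdot,S)\le c\res$ turns into quadratic growth of $\Phi$ on $C$. The next examples show that the theorem covers other lower levels too.

\begin{example}
Let $F:C\to C$ be nonexpansive. Then $G=(I-F)/2$ satisfies \textbf{(A3)} and \textbf{(A4)}, and $\res(x)=\|x-F(x)\|/2$. Thus, the fixed points of $F$ are exactly the minimizers of $\Phi$, and $\Phi(x)\ge\|x-F(x)\|^2/1200$ on $C$.
\end{example}

\begin{example}
Let $F:C\rightrightarrows\B$ be monotone, with closed graph and nonempty convex values, as in monotone games with non-smooth costs. Let $G$ be any selection of $F$. Then $S$ is the set of points $x\in C$ such that some $g\in F(x)$ satisfies $\langle g,y-x\rangle\ge0$ for all $y\in C$. One inclusion follows from monotonicity. Conversely, given $x\in S$ and $y\in C$, any cluster point $g_y$ of $G(x+t(y-x))$ as $t\downarrow0$ lies in $F(x)$ and satisfies $\langle g_y,y-x\rangle\ge0$. The minimax theorem then provides one $g$ for all $y$. Thus, $\Phi$ is a smooth convex gap function for the set-valued variational inequality.
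\end{example}

We finally return to the bilevel problem. Following the scheme of \cite{BLS22,BiTo25} with $\Phi$ in place of the classical gap functions, for $\varepsilon\in(0,1)$ we consider
\begin{align}
v(\varepsilon):=\min\{f(x)\mid x\in C,\ \Phi(x)\le\varepsilon\}.\tag{$\varepsilon$-OP$\Phi$}\label{OPPhi}
\end{align}
Its feasible region is convex and does not depend on $f$, and every point of $S$ is a Slater point.

\begin{theorem}\label{bilevel}
Assume \textbf{(A1)} and \textbf{(A3)}, and fix a seed for which Theorem \ref{main} holds. Then the following properties hold for every $f$ satisfying \textbf{(A2)}.
\begin{enumerate}
\item[(a)] Feasible points of \eqref{OPPhi} satisfy $\psi^M\le8\sqrt\varepsilon$, and also $\psi^S\le52\sqrt\varepsilon$ under \textbf{(A4)}. As $\varepsilon\downarrow0$, every cluster point of optimal solutions solves \eqref{OPVI}.
\item[(b)] If $\rho>2/\varepsilon$, the optimal solutions of \eqref{OPPhi} are exactly the minimizers of $f+\rho(\Phi-\varepsilon)^+$ over $C$.
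\item[(c)] Given $\eta\in(0,1)$, a feasible point $x$ with $f(x)\le v(\varepsilon)+\eta$ can be computed in time polynomial in $n$, $\log(1/\varepsilon)$ and $\log(1/\eta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The bounds follow from Theorem \ref{main}(b). Cluster points lie in $S$ by the continuity of $\Phi$, and they are optimal since $v(\varepsilon)\le\min_Sf$.

(b) Fix $x^*\in S$. For $x\in C$ and $t\in[0,1]$, the point $x_t:=(1-t)x+tx^*$ satisfies
\begin{align}\label{shrink}
\Phi(x_t)\le(1-t)\Phi(x)\qquad\text{and}\qquad f(x_t)\le f(x)+2t.
\end{align}
If $\Phi(x)>\varepsilon$, the choice $t=1-\varepsilon/\Phi(x)$ gives a feasible point with $f(x_t)<f(x)+\rho(\Phi(x)-\varepsilon)$. Hence, all the minimizers of the penalized function are feasible, and the penalty vanishes on the feasible region.

(c) Set $\varepsilon':=(1-\eta/8)\varepsilon$ and $\rho:=24/(\eta\varepsilon)$. By \eqref{shrink}, we have $v(\varepsilon')\le v(\varepsilon)+\eta/4$. Consider the convex function
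\begin{align*}
W(z):=f(z)+\rho(\Phi(z)-\varepsilon')^++(1+\rho)\dist(z,C),
\end{align*}
which satisfies $W(P_Cz)\le W(z)$ on $\B$. Given $u\in\B$, compute $\Phi(u)$ and $\nabla\Phi(u)$ with accuracy $\xi:=\eta/(16\rho)$. The resulting linearization, lowered by $3\xi$, is a minorant of $\Phi$ on $\B$ with error at most $4\xi$ at $u$. This yields an affine minorant of $W$ on $\B$ with error at most $\eta/4$ at $u$, whose slope $F(u)$ has norm $O(\rho)$. Apply (T2) to $F$ with $\tau=\eta/4$, and set $x:=P_C(\sum_it_iu_i)$. Then
\begin{align*}
W(x)\le\sum_it_iW(u_i)\le\min_{\B}W+\eta/2\le v(\varepsilon')+\eta/2\le v(\varepsilon)+\eta.
\end{align*}
Hence, $f(x)\le v(\varepsilon)+\eta$. Since $f(x)\ge v(\varepsilon)-2$, we also get $\Phi(x)\le\varepsilon'+3/\rho=\varepsilon$. \qed
\end{proof}

Unlike in Algorithms 2 and 3 of \cite{BiTo25}, the computed point is feasible and nearly optimal for one and the same problem, which is fixed in advance. The accuracy $\eta$ can be chosen independently of the inexactness $\varepsilon$.

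\section*{Conclusions}

We showed that the solution set of any monotone variational inequality on a compact convex set is the set of minimizers of a smooth convex function that can be evaluated in polynomial time. Therefore, the approach to simple bilevel variational problems through convex reformulation and exact penalization does not need the operator to be affine, or even continuous. Sections \ref{sec3} and \ref{sec4} do not use monotonicity directly, as they access $U$ only through approximate tangents. They may thus be useful whenever an inexact convex oracle has to be replaced by an exact one that does not depend on the order of the queries.

The results concern complexity rather than practice. The polynomials have high degree, and each evaluation of $\Phi$ solves many regularized variational inequalities. Moreover, $\Phi$ replaces the Minty gap function, and we make no claim about evaluating the latter.

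Some questions remain open. Randomness enters through the volume estimates and the shifts, and we do not know whether a deterministic construction exists. It would also be interesting to treat pseudo-monotone operators, whose solution sets are still convex but for which the proof of Proposition \ref{prox} breaks down.

\begin{thebibliography}{99}

\bibitem{So07} M. Solodov, An explicit descent method for bilevel convex optimization, J. Convex Anal. 14 (2007) 227--237.

\bibitem{BeSa14} A. Beck, S. Sabach, A first order method for finding minimal norm-like solutions of convex optimization problems, Math. Program. 147 (2014) 25--46.

\bibitem{ZCXZ24} H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530 (2024).

\bibitem{Au76} A. Auslender, Optimisation: M\'ethodes Num\'eriques, Masson, Paris, 1976.

\bibitem{FP03} F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

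\bibitem{Fu92} M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program. 53 (1992) 99--110.

\bibitem{Fi88} S. Fitzpatrick, Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988) 59--65.

\bibitem{Gh08} N. Ghoussoub, A variational theory for monotone vector fields, J. Fixed Point Theory Appl. 4 (2008) 107--135.

\bibitem{BoDu16} J.M. Borwein, J. Dutta, Maximal monotone inclusions and Fitzpatrick functions, J. Optim. Theory Appl. 171 (2016) 757--784.

\bibitem{BLS22} G. Bigi, L. Lampariello, S. Sagratella, Combining approximation and exact penalty in hierarchical programming, Optimization 71 (2022) 2403--2419.

\bibitem{JuNe21} A. Juditsky, A. Nemirovski, On well-structured convex-concave saddle point problems and variational inequalities with monotone operators, arXiv:2102.01002 (2021).

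\bibitem{BiTo25} G. Bigi, R. Tomassini, Approximation and exact penalization in simple bilevel variational problems, arXiv:2510.18682 (2025).

\bibitem{Lu85} H.-J. L\"uthi, On the solution of variational inequalities by the ellipsoid method, Math. Oper. Res. 10 (1985) 515--522.

\bibitem{NOR10} A. Nemirovski, S. Onn, U.G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010) 52--78.

\bibitem{AFSZ25} I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432 (2025).

\bibitem{SFJ26} A. Soleymani, G. Farina, P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691 (2026).

\bibitem{KaYo21} H.D. Kaushik, F. Yousefian, A method with convergence rates for optimization problems with variational inequality constraints, SIAM J. Optim. 31 (2021) 2171--2198.

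\bibitem{SaYo25} S. Samadi, F. Yousefian, Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities, SIAM J. Optim. 35 (2025) 369--399.

\bibitem{CMS25} D. Cortild, M. Marschner, M. Staudigl, Regularization methods for solving hierarchical variational inequalities with complexity guarantees, arXiv:2512.20772 (2025).

\bibitem{BCH26} R.I. Bo\c{t}, E. Chenchene, D.A. Hulett, Fast diagonal methods for convex optimization over monotone inclusions, arXiv:2612.00366 (2026).

\bibitem{KMJB24} P. Kerger, M. Molinaro, H. Jiang, A. Basu, A universal transfer theorem for convex optimization algorithms using inexact first-order oracles, in: Proceedings of the 41st International Conference on Machine Learning, PMLR 235, 2024.

\bibitem{SaSe10} M. Saks, C. Seshadhri, Local monotonicity reconstruction, SIAM J. Comput. 39 (2010) 2897--2926.

\bibitem{BuSv99} R.S. Burachik, B.F. Svaiter, $\varepsilon$-enlargements of maximal monotone operators in Banach spaces, Set-Valued Anal. 7 (1999) 117--132.

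\bibitem{BuEl15} S. Bubeck, R. Eldan, The entropic barrier: a simple and optimal universal self-concordant barrier, arXiv:1412.1587 (2015).

\bibitem{Wh34} H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934) 63--89.

\bibitem{LeNa05} J.R. Lee, A. Naor, Extending Lipschitz functions via random metric partitions, Invent. Math. 160 (2005) 59--95.

\bibitem{SaZh99} M. Saks, S. Zhou, $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$, J. Comput. System Sci. 58 (1999) 376--403.

\bibitem{ILPS22} R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell, Reproducibility in learning, in: Proceedings of the 54th ACM Symposium on Theory of Computing, 2022.

\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

\bibitem{KLS97} R. Kannan, L. Lov\'asz, M. Simonovits, Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, Random Structures Algorithms 11 (1997) 1--50.

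\bibitem{LoVe07} L. Lov\'asz, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307--358.

\bibitem{NeNe94} Y. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

\bibitem{DFK91} M. Dyer, A. Frieze, R. Kannan, A random polynomial-time algorithm for approximating the volume of convex bodies, J. ACM 38 (1991) 1--17.

\end{thebibliography}

\end{document}
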